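\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\PT}{\mathrm{PTIME}}
\newcommand{\CW}{\mathrm{CPT{+}WSC}}
\newcommand{\CWR}{\mathrm{CPT{+}WSC{+}Rank}}
\newcommand{\LA}{\mathrm{LA}^{\omega}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\begin{document}
\title{The expressive power of choiceless logics on problems with closure properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Choiceless logics on problems with closure properties}
\institute{}
\maketitle

\begin{abstract}
We study which logics define all the PTIME problems with a given closure property. Feng showed that revised Datalog, or equivalently LFP, misses a PTIME problem that is closed under substructures. We show that a logic closed under a simple padding operation defines all such problems only if it defines the whole of PTIME. We prove similar transfer theorems for closure under topological minors, starting from problems on subcubic graphs, and for closure under homomorphisms, starting from problems on locally ordered structures. The latter cover the structures with bounded colour classes.

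With known lower bounds, it follows that choiceless polynomial time with counting, witnessed symmetric choice and rank misses a substructure-closed problem in LOGSPACE. It also misses a PTIME class of graphs of maximum degree four that is closed under topological minors, and the degree is optimal. Finally, there is a homomorphism-closed PTIME problem that is definable neither in this logic without rank nor in linear-algebraic logic.
\end{abstract}

\section{Introduction}

The expressive power of Datalog and of other recursive query languages is usually measured against PTIME. On ordered finite structures, least fixpoint logic (LFP) defines exactly the problems in PTIME~\cite{immerman,vardi}. Whether some logic does so on all finite structures is open~\cite{gurevich}. One may hope to make the task easier by asking only for the problems with a closure property. Write $\PT[\mathrm E]$ and $\PT[\mathrm H]$ for the PTIME problems that are closed under extensions and under homomorphisms, respectively. The complements of the former are the substructure-closed problems in PTIME.

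Afrati, Cosmadakis and Yannakakis found monotone PTIME queries outside several variants of Datalog~\cite{acy}. Dawar and Kreutzer found a homomorphism-closed LFP query outside Datalog~\cite{dk}, and Rudolph and Thomazo found a problem in $\PT[\mathrm H]$ outside order-invariant Datalog~\cite{rt}. Our starting point is the theorem of Feng~\cite{feng} that revised Datalog, which is equivalent to LFP, does not define all of $\PT[\mathrm E]$. Feng asks about $\PT[\mathrm H]$. For LFP, and even for fixpoint logic with counting (FPC), the answer is contained in the work of Atserias, Bulatov and Dawar~\cite{abd}: the unsolvable systems of three-variable linear equations over $\mathbb Z_2$ form a problem in $\PT[\mathrm H]$ that FPC does not define.

When no closure property is required, much stronger logics have been separated from PTIME. This was done for rank logic by Lichter~\cite{lichter}, and for the linear-algebraic logic $\LA$ by Dawar, Gr\"adel and Lichter~\cite{dgl}. In 2026 it was done for choiceless polynomial time with counting (CPT)~\cite{openai}, and then by Sheshadri~\cite{sheshadri} for $\CWR$, its extension by witnessed symmetric choice and rank operators.

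In this paper we prove three transfer theorems, which turn such separations into separations by closed problems.
\begin{description}
\item[Substructures.] Every PTIME problem reduces to a substructure-closed PTIME problem by adjoining a path to the input. Hence a logic that is closed under padding (Definition~\ref{def-closure}) defines all of $\PT[\mathrm E]$ iff it defines all of PTIME. The reduction also preserves LOGSPACE, so $\CWR$ misses a substructure-closed problem in LOGSPACE.
\item[Topological minors.] Every PTIME problem on subcubic graphs reduces in the same way to a PTIME class of graphs of degree at most four that is closed under topological minors. So $\CWR$ misses such a class. This fails, already for FPC, if four is replaced by three or topological minors by minors.
\item[Homomorphisms.] On locally ordered structures (Definition~\ref{def-local}), every PTIME problem reduces to a problem in $\PT[\mathrm H]$ by adding first-order definable relations. This yields a constraint satisfaction problem in PTIME, with a countable template, that is definable neither in $\CW$ nor in $\LA$.
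\end{description}
The lower bounds of~\cite{dgl,sheshadri} are used as cited results. Our contribution is the transfer theorems.

The first two constructions use the idea of slice functions from monotone circuit complexity~\cite{berkowitz}. We record the intended size of the input in a member of an infinite antichain. For topological minors the antichain is a cyclic version of Robertson's doubled paths, see~\cite{lt}.

Homomorphisms are harder, since a structure can be much larger than a structure to which it is homomorphically equivalent. Haigora and Luosto~\cite{hl} reduce extension-closed problems to homomorphism-closed ones, but without a bound on complexity. Bodirsky and Grohe~\cite{bg} show that every decision problem is polynomial-time equivalent to a constraint satisfaction problem, but they start from strings and so from an order. Our main technical step is a polynomial-time \emph{decoder}. It is monotone under homomorphisms, and it recovers a locally ordered structure from anything homomorphically equivalent to its expansion. It builds on the group-theoretic treatment of bounded colour classes~\cite{babai,bl,fhl} and of coset constraints~\cite{fv}.

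Section~\ref{sec-pre} fixes the notation and states the cited lower bounds. Section~\ref{sec-main} proves the transfer theorems and then the nondefinability results. Section~\ref{sec-concl} lists what remains open.

\section{Preliminaries}\label{sec-pre}

Vocabularies are finite and relational, with positive arities. Structures are finite unless we say otherwise, and graphs are simple and undirected. A \emph{problem} is an isomorphism-closed class of structures of one vocabulary. Let $[n]=\{1,\dots,n\}$. We write $\|\A\|$ for the number of elements of $\A$ plus the number of tuples in its relations, $\A[X]$ for the substructure induced on $X$, and $f(\A)$ for the image of $\A$ under a bijection $f$. A \emph{weak substructure} is obtained by deleting elements and tuples, so every substructure is a weak substructure. A structure is \emph{connected} if its Gaifman graph is, and \emph{rigid} if the identity is its only automorphism. In a disjoint union $\A\sqcup\B$, a symbol that is missing from one side is empty on that side.

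A graph is \emph{subcubic} if all degrees are at most three. A \emph{topological minor} of a graph is obtained by deleting vertices, deleting edges and suppressing vertices. To \emph{suppress} a vertex of degree two with nonadjacent neighbours is to replace it by an edge between them. A class of structures has \emph{bounded colour classes} if its members carry a total preorder whose equivalence classes have bounded size. A \emph{constraint satisfaction problem} (CSP) is the class of finite structures that have a homomorphism to a fixed countable structure.

We use the logics
\[
\mathrm{Datalog}^r\equiv\mathrm{LFP}\leq\mathrm{FPC}\leq\mathrm{CPT}\leq\CW\leq\CWR,
\]
where $\mathrm{Datalog}^r$ is revised Datalog~\cite{feng}. We also use $\LA$, the finite-variable infinitary logic with linear-algebraic operators in all prime characteristics, which contains rank logic~\cite{dgl}. All these logics are closed under negation. A logic \emph{defines $\K$ on} a class $\mathcal C$ if it defines a problem that agrees with $\K$ on $\mathcal C$.

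For the choiceless logics we follow~\cite[Section~2]{sheshadri}, which builds on~\cite{bgs,ls}. Terms denote hereditarily finite sets over the input elements. A set built without input elements is \emph{pure}. CPT has basic set operations, cardinality, comprehension and iteration, with polynomial bounds on the number of stages and on the hereditary size of states. A rank operator returns the rank of a definable matrix over a finite field. A \emph{choice call} is an iteration in which each stage chooses an element of a definable set. For each stage the call must list \emph{witnesses}. These are automorphisms of the whole input that fix the parameters and all states up to that stage, and for any two elements of the choice set some witness must map the first to the second. A call \emph{fails} if it exceeds its bounds or is not witnessed.

\begin{proposition}[{\cite[Theorems B, C and G]{sheshadri}}]\label{prop-shesh}
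\begin{description}
\item[(i)] Some problem in $\mathrm{LOGSPACE}$ is not definable in $\CWR$.
\item[(ii)] On cubic graphs with two components, $\CWR$ does not define whether the components are isomorphic.
\item[(iii)] There are a problem in $\PT$ and a class of structures with bounded colour classes on which $\CW$ does not define that problem.
\end{description}
\end{proposition}

The next result concerns the structures $\mathsf{CFI}_{\mathsf I}[G,\mathbb Z_{2^i},\lambda]$ of~\cite[Section~3]{dgl}, where $G$ is an ordered graph and $\lambda$ labels its edges by elements of $\mathbb Z_{2^i}$. We need two features of them. First, there is a total preorder with one class $B_u$ for each vertex $u$ of $G$. It consists of the vectors over $\mathbb Z_{2^i}$ with sum zero that are indexed by the neighbours of $u$. Second, there is a total preorder on pairs such that each relation $C_{u,v}=\{(a,b)\in B_u^2\mid b(v)=a(v)+1\}$ is a union of its classes.

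\begin{proposition}[{\cite[Theorem 7 and Section 4]{dgl}}]\label{prop-dgl}
On the structures $\mathsf{CFI}_{\mathsf I}[G,\mathbb Z_{2^i},\lambda]$, the problem whether $\sum\lambda=0$ is decidable in $\PT$ and is not definable in $\LA$.
\end{proposition}

We also use a standard consequence of the computation of stabilizer chains.

\begin{proposition}[\cite{fhl}]\label{prop-fhl}
Given generators of a permutation group on a set $\Omega$ and two tuples of points of $\Omega$, of any common length, one can decide in polynomial time whether some group element maps the first tuple to the second.
\end{proposition}

\section{Choiceless logics on problems with closure properties}\label{sec-main}

\subsection{Expansions and padding}

The logic $\CWR$ is not closed under arbitrary interpretations~\cite[Theorem~E]{sheshadri}. We therefore work with two kinds of reduction that do not change the automorphism group.

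\begin{definition}\label{def-closure}
An \emph{expansion} is a map that adds to each structure the relations defined by some fixed $\mathrm{LFP}$ formulas. A \emph{counter} is a sequence $(\mathbf R_n)_{n\geq1}$ of connected rigid structures of one vocabulary such that $\mathbf R_n$ has more than $n$ elements and is computable in time polynomial in $n$. Its \emph{padding} is the map $\A\mapsto\A\sqcup\mathbf R_{\|\A\|}$. A logic is \emph{closed under expansions} (\emph{under padding}) if the preimage of a definable problem under any such map is definable.
\end{definition}

\begin{lemma}\label{lem-closure}
The logics $\mathrm{FPC}$, $\mathrm{CPT}$, $\CW$ and $\CWR$ are closed under expansions and under padding. The logics $\mathrm{LFP}$ and $\LA$ are closed under expansions.
\end{lemma}
\begin{proof}
For expansions in LFP, FPC and $\LA$, substitute the defining formulas for the new symbols. This is possible in $\LA$ because every LFP formula is equivalent to an infinitary formula with finitely many variables. A padding is an FPC interpretation, since $\mathbf R_{\|\A\|}$ is definable on the number sort by~\cite{immerman,vardi}.

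Now consider a choiceless logic. Let $\A'$ be the image of $\A$ under a fixed expansion or padding. A CPT term can represent the new elements by numbers and compute the relations of $\A'$. Every automorphism of $\A'$ fixes the new elements, because $\mathbf R_{\|\A\|}$ is a rigid component that is larger than all the others. Hence restriction to $A$ identifies $\mathrm{Aut}(\A')$ with $\mathrm{Aut}(\A)$.

Code the hereditarily finite objects over $A'$ by objects over $A$. Put $\code a=(0,a)$ for $a\in A$, put $\code b=(1,j)$ for the $j$-th new element $b$, and put $\code x=(2,\{\code y\mid y\in x\})$ for a set $x$. The coding is injective and commutes with automorphisms. Objects of polynomial hereditary size have codes of polynomial hereditary size. CPT terms can compute the hereditary size of $x$ from $\code x$, and can convert between pure sets and their codes.

By induction on a given sentence, we translate each subexpression on $\A'$ into an expression on $\A$. On coded arguments, the translation returns the code of the original value, or the same truth value, and it fails exactly when the original fails. This is immediate for the basic operations, atomic formulas, connectives and comprehension. For a rank operator we decode the field and the entries. The index sets are only renamed, so the rank is unchanged.

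An iteration or choice call is translated into one of the same kind. Its state holds the coded state and the stage number, and is left unchanged once the coded state repeats. Its initial state $\emptyset$ is read as $\code\emptyset$ at stage $0$. All values in a fixed sentence have polynomial size, so we can take the new polynomial bounds so large that they are never reached. The original bounds are tested explicitly. If one is exceeded, the translation returns the coded default value or fails, as the original does. Failure can be forced by choosing from $\{0,1\}$ without witnesses.

A translated choice call chooses among the codes of the members of the original choice set, so its runs correspond to the original runs. Its witness term checks that each listed object codes an automorphism of $\A'$, fails if not, and lists the restrictions to $A$. An automorphism maps $x$ to $y$ iff its restriction maps $\code x$ to $\code y$, and stage numbers are fixed by all automorphisms. Thus a translated run is witnessed iff the original run is. \qed
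\end{proof}

\subsection{Closure under substructures and topological minors}

Let $\mathbf P_n$ be the directed path with $n$ edges in a new binary relation $S$, whose first and last elements are marked by new unary relations $U_0$ and $U_1$. These paths form a counter.

\begin{theorem}\label{thm-sub}
For every problem $\K$ in $\PT$ there is a problem $\K'$ in $\PT$ that is closed under weak substructures and satisfies
\[
\A\in\K\quad\text{iff}\quad\A\sqcup\mathbf P_{\|\A\|}\in\K'
\]
for all $\A$. If $\K$ is in $\mathrm{LOGSPACE}$, then so is $\K'$.
\end{theorem}
\begin{proof}
Let $\tau$ be the vocabulary of $\K$. Put $\B$ in $\K'$ iff one of the following holds.
\begin{description}
\item[(1)] Each element has at most one $S$-successor, and there is no $S$-path, not even of length $0$, from $U_0$ to $U_1$.
\item[(2)] $\B\cong\A\sqcup\mathbf P_n$ for some $n\geq 1$ and some possibly empty $\tau$-structure $\A$, where either $\|\A\|<n$, or $\|\A\|=n$ and $\A\in\K$.
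\end{description}
A structure $\A\sqcup\mathbf P_n$ violates (1) and determines $\A$ and $n$. This gives the equivalence. Apart from one test for membership in $\K$, both conditions can be checked in logarithmic space by following successors and counting.

Condition (1) passes to weak substructures. Suppose that $\B$ satisfies (2), and let $\B'$ be a proper weak substructure. If an element or tuple of $\mathbf P_n$ has been deleted, then $\B'$ satisfies (1). Otherwise $\B'\cong\A'\sqcup\mathbf P_n$ with $\|\A'\|<\|\A\|\leq n$, and $\B'$ satisfies (2). \qed
\end{proof}

For topological minors we need a counter that cannot be shortened by suppressing vertices. Take a cycle of length $k\geq3$ and double each edge. Any simple graph that is a subdivision of this multigraph is a \emph{necklace with $k$ links}. The paths that replace the $2k$ edges are its \emph{threads}, and each \emph{link} consists of two parallel threads. A necklace is $2$-connected and has treewidth two, and all its degrees are two or four.

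\begin{lemma}\label{lem-necklace}
No proper subgraph of a necklace is a necklace.
\end{lemma}
\begin{proof}
Let $M\subseteq N$ be necklaces. As $M$ has minimum degree two, it is a union of threads of $N$. All degrees in $M$ are even, so the numbers of threads that $M$ takes from the links of $N$ all have the same parity. Let $v$ have degree four in $M$. Both links at $v$ contribute two threads, so every link contributes none or two. If some link contributes none, then $v$ is a cut vertex of $M$, which is impossible. Hence $M=N$. \qed
\end{proof}

Let $\mathbf N_n$ consist of a cycle $v_1,\dots,v_{n+2}$ and, for each $i$, a new path from $v_i$ to the next vertex of the cycle. This path has length $3$ for $i=1$, length $4$ for $i=2$, and length $2$ otherwise. Then $\mathbf N_n$ is a necklace with $n+2$ links. An automorphism preserves the lengths of threads. So it fixes $v_1,v_2,v_3$, then every $v_i$, and then every thread pointwise. Thus $(\mathbf N_n)_{n\geq1}$ is a counter.

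\begin{theorem}\label{thm-top}
For every problem $\K$ on graphs in $\PT$ there is a class $\K'$ of graphs of degree at most four that is in $\PT$, is closed under topological minors, and satisfies
\[
G\in\K\quad\text{iff}\quad G\sqcup\mathbf N_{\|G\|}\in\K'
\]
for all subcubic graphs $G$.
\end{theorem}
\begin{proof}
Put a graph $H$ of degree at most four in $\K'$ iff one of the following holds.
\begin{description}
\item[(1)] Each component of $H$ is subcubic or has treewidth at most two, and no subgraph of $H$ is a necklace.
\item[(2)] $H\cong G\sqcup N$, where $G$ is subcubic and possibly empty, $N$ is a necklace with $n+2$ links, and $\|H\|<n+\|\mathbf N_n\|$.
\item[(3)] $H\cong G\sqcup\mathbf N_n$, where $G$ is subcubic, $\|G\|=n$ and $G\in\K$.
\end{description}
In (2) and (3) the necklace is the only component with a vertex of degree four. So the decomposition is unique, and both conditions are decidable in polynomial time. For subcubic $G$, the graph $G\sqcup\mathbf N_{\|G\|}$ satisfies neither (1) nor (2), and it satisfies (3) iff $G\in\K$.

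To decide (1), note that a subcubic component contains no necklace. A set of edges forms a necklace iff it is connected, its degrees are two or four, it has a vertex of degree four, and each such vertex is joined to two other such vertices, to each by two paths whose inner vertices have degree two. This is expressible in monadic second-order logic with edge sets. By Courcelle's theorem~\cite{courcelle}, the existence of a necklace in a graph of treewidth at most two is decidable in polynomial time.

It remains to show that $\K'$ is closed under a single deletion or suppression. Such an operation increases neither degrees nor treewidth, and it does not merge components. If the new graph contains a necklace, then the old one contains a subdivision of it, which is again a necklace. So (1) is preserved.

Now let $H=G\sqcup N$ satisfy (2) or (3), so that $\|H\|\leq n+\|\mathbf N_n\|$. An operation in $G$, or a suppression in $N$, decreases $\|H\|$ and keeps the number of links. The result satisfies (2). After a deletion in $N$, the result satisfies (1) by Lemma~\ref{lem-necklace}. \qed
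\end{proof}

\subsection{Locally ordered structures and closure under homomorphisms}

Fix $\ell\geq1$ and a vocabulary $\tau$ that contains a binary symbol $\preceq$ and an $(\ell+2)$-ary symbol $O$. Let $r$ be the largest arity in $\tau$.

\begin{definition}\label{def-local}
A $\tau$-structure $\A$ is \emph{locally ordered} if the following hold.
\begin{description}
\item[(1)] $\preceq$ is a total preorder, with classes $C_1\prec\dots\prec C_m$.
\item[(2)] For each $p\in A^\ell$, either $O_p=\{(x,y)\mid Opxy\}$ is empty, or $p\in C_i^\ell$ for some $i$ and $O_p$ is a reflexive linear order of $C_i$. In the second case $p$ is a \emph{chart} of $C_i$.
\item[(3)] Every class has a chart.
\end{description}
A class of structures is \emph{locally orderable} if some expansion makes all its members locally ordered.
\end{definition}

The sets $C_i$ may be arbitrarily large. Each can be ordered by choosing $\ell$ elements, but an order of the whole structure may need a separate choice for every $i$.

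\begin{example}\label{ex-colour}
A class with colour classes of size at most $\ell$ is locally orderable. Let $Opxy$ say that the entries of $p$ make up exactly one colour class, that $x$ and $y$ are among them, and that the first occurrence of $x$ is not later than that of $y$.
\end{example}

\begin{example}\label{ex-cfi}
The structures of Proposition~\ref{prop-dgl} are locally orderable with $\ell=1$. For each $j$, the $j$-th class of a total preorder on pairs is first-order definable with a number of variables that does not depend on $j$. So there is an absolute constant $k$ such that, in each of these structures, every relation $C_{u,v}$ and every power of it is definable with $k$ variables. Let $a,b,b'\in B_u$ with $b(v)\neq b'(v)$, and choose $s\geq1$ congruent to $b(v)-a(v)$. There is a $C_{u,v}$-walk of length $s$ from $a$ to $b$, and none from $a$ to $b'$. Hence $(a,b)$ and $(a,b')$ have different $k$-variable types. These types are linearly ordered by an LFP formula~\cite{dlw}. Let $Oaxy$ say that $a,x,y$ lie in one set $B_u$ and that the type of $(a,x)$ is at most that of $(a,y)$.
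\end{example}

The \emph{shape} of a locally ordered structure is the word $0^{|C_1|-1}1\,0^{|C_2|-1}1\cdots1\,0^{|C_m|-1}$. Every word $w\in\{0,1\}^*$ can be read in this way. It determines the numbers $n=|w|+1$ and $m$, and a partition of $[n]$ into consecutive intervals $N_1,\dots,N_m$ of the prescribed sizes. For $k\in[n]$, let $i(k)$ be the index with $k\in N_{i(k)}$. For $J\subseteq[m]$, put $N_J=\bigcup_{i\in J}N_i$ and $C_J=\bigcup_{i\in J}C_i$. A chart $p$ of $C_i$ gives the order-preserving bijection $\nu_p\colon(C_i,O_p)\to(N_i,\leq)$.

Structures with one class are easy to compare. Let $\V$ and $\V'$ be locally ordered structures with one class and domain $N_i$, and let their charts number them by $N_i$ as above. Fix a chart $p$ of $\V$. An isomorphism $f\colon\V\to\V'$ maps $p$ to a chart, and $f=\nu_{f(p)}^{-1}\nu_p$. So there are at most $|N_i|^\ell$ isomorphisms, and they can be listed in polynomial time. Moreover, the lexicographically least of the structures $\nu_q(\V)$, over all charts $q$, depends only on the isomorphism type of $\V$. We call it the \emph{canonical copy} of $\V$.

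\begin{definition}
A \emph{position} of a locally ordered structure $\A$ is an $(\ell+1)$-tuple $(p,x)$, where $p$ is a chart of the class of $x$. The structure $\A^+$ is $\A$ together with the following relations:
\begin{itemize}
\item the complement $\overline R$ of each $R\in\tau$;
\item $\mathrm{First}$, the positions $(p,x)$ where $x$ is the $O_p$-least element of $C_1$;
\item $\mathrm{Last}$, the positions $(p,x)$ where $x$ is the $O_p$-greatest element of $C_m$;
\item $S_0$, the pairs of positions $(p,x),(p,y)$ where $y$ is the $O_p$-successor of $x$;
\item $S_1$, the pairs of positions $(p,x),(q,y)$ where $x$ is the $O_p$-greatest element of some $C_i$ and $y$ is the $O_q$-least element of $C_{i+1}$.
\end{itemize}
Its vocabulary is denoted by $\tau^+$.
\end{definition}

All these relations are first-order definable. We now define the \emph{decoder} $D$. Its input is an arbitrary $\tau^+$-structure $\B$. Its output is a $\tau$-structure, or $\bot$ for too little information, or $\top$ for contradictory information. The tests are made in the order in which they are listed.

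\medskip\noindent\textbf{Step 1: the shape.}
Regard $\B$ as a nondeterministic automaton over $\{0,1\}$ with state set $B^{\ell+1}$, initial states $\mathrm{First}$, final states $\mathrm{Last}$ and transition relations $S_0,S_1$. Let $W(\B)$ be its language. Return $\bot$ if $W(\B)$ is empty, and $\top$ if it has at least two words. Otherwise its only word determines $n$, $m$ and $N_1,\dots,N_m$. For $k\in[n]$, let $Q_k$ be the set of states that are reachable from an initial state by exactly $k-1$ transitions.

\medskip\noindent\textbf{Step 2: the views.}
Let $\mathcal J$ be the set of nonempty subsets of $[m]$ with at most $r$ elements. For $J\in\mathcal J$, a \emph{$J$-family} is a family $\bar p=(p_i)_{i\in J}$ of tuples in $B^\ell$. Consider an atom $Rk_1\cdots k_a$ with $R\in\tau$ and $k_1,\dots,k_a\in N_J$. The family \emph{asserts} this atom if there is $(x_1,\dots,x_a)\in R^{B}$ such that
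\[
(p_{i(k_s)},x_s)\in Q_{k_s}\qquad(1\leq s\leq a).
\]
It \emph{denies} the atom if there is such a tuple in $\overline R^{B}$.
\begin{description}
\item[(a)] Return $\top$ if some family asserts and denies the same atom.
\end{description}
A $J$-family is \emph{complete} if it asserts or denies every atom over $N_J$. Its \emph{view} is then the $\tau$-structure on $N_J$ given by the asserted atoms. Every nonempty subfamily of a complete family is complete.
\begin{description}
\item[(b)] Return $\top$ if, for some $i$, the view of a complete $\{i\}$-family is not a locally ordered structure with one class, or two such views are not isomorphic.
\item[(c)] Return $\bot$ if, for some $J\in\mathcal J$, there is no complete $J$-family.
\end{description}
Let $\F_{\{i\}}$ be the common canonical copy of the views of the complete $\{i\}$-families, and let $\Gamma_i=\mathrm{Aut}(\F_{\{i\}})$. For $J\subseteq[m]$, the group $\Gamma_J=\prod_{i\in J}\Gamma_i$ acts on $N_J$.

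\medskip\noindent\textbf{Step 3: aligning the views.}
An \emph{alignment} $g$ assigns, to each $i$ and each complete $\{i\}$-family $p$, an isomorphism $g_{i,p}$ from the view of $p$ to $\F_{\{i\}}$. For a complete $J$-family $\bar p$, let $g[\bar p]$ be the image of its view under the permutation $\bigcup_{i\in J}g_{i,p_i}$ of $N_J$. We say that $g$ \emph{yields $\F$ at $J$} if $g[\bar p]=\F$ for every complete $J$-family $\bar p$.

List the members of $\mathcal J$ with at least two elements lexicographically as $J_1,\dots,J_T$. For $t=1,\dots,T$, suppose that $\F_{J_s}$ has been chosen for all $s<t$, and put
\begin{align*}
\mathrm{Opt}_t(\B)&=\{\F\mid\text{some alignment yields $\F_{J_s}$ at $J_s$ for all $s<t$, and $\F$ at $J_t$}\},\\
\Lambda_t&=\{\gamma\in\Gamma_{[m]}\mid\gamma(\F_{J_s})=\F_{J_s}\text{ for all }s<t\}.
\end{align*}
If $g$ is an alignment and $\gamma\in\Gamma_{[m]}$, then $(\gamma g)_{i,p}=\gamma_i g_{i,p}$ is an alignment, and $(\gamma g)[\bar p]=\gamma(g[\bar p])$. Hence $\mathrm{Opt}_t(\B)$ is a union of $\Lambda_t$-orbits. Return $\top$ if it is empty, and $\bot$ if it contains at least two orbits. Otherwise let $\F_{J_t}$ be its lexicographically least member.

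\medskip\noindent\textbf{Step 4: the output.}
Return the structure on $[n]$ in which $Rk_1\cdots k_a$ holds iff it holds in $\F_J$, where $J=\{i(k_1),\dots,i(k_a)\}$.

\begin{remark}
Taking the least option at every stage is the usual way to canonize. But a homomorphism can remove the least option, and then the result may change. For this reason Step~3 goes on only if the options form a single orbit. The group $\Lambda_t$ depends only on the structures already chosen, so a homomorphism removes either all of these options or none.
\end{remark}

\begin{lemma}\label{lem-time}
$D$ is computable in polynomial time.
\end{lemma}
\begin{proof}
In Step~1, find a shortest accepted word $w$. Then $n\leq|B|^{\ell+1}$. To see whether a second word is accepted, intersect with an automaton for the complement of $\{w\}$. In Step~2 there are polynomially many families and atoms, because $r$ and $\ell$ are fixed. We have seen that isomorphisms and canonical copies of structures with one class can be computed. In particular $|\Gamma_J|\leq n^{\ell r}$ for $J\in\mathcal J$, and these groups can be listed.

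For Step~3, fix any alignment $g^0$. Let $H$ be the direct product with one factor $\Gamma_i$ for each pair $(i,p)$ such that $p$ is a complete $\{i\}$-family. The alignments are exactly the maps $hg^0$ with $h\in H$, where $(hg^0)_{i,p}=h_{i,p}\,g^0_{i,p}$. Let $\Omega$ be the set of triples $(J,\bar p,\mathbf X)$, where $\bar p$ is a complete $J$-family and $\mathbf X$ lies in the $\Gamma_J$-orbit of $g^0[\bar p]$. This set has polynomial size. An element $h\in H$ acts on it by applying $(h_{i,p_i})_{i\in J}$ to $\mathbf X$, and the factors of $H$ supply polynomially many generators.

The alignment $hg^0$ yields $\F$ at $J$ iff, for every complete $J$-family $\bar p$, the triple $(J,\bar p,\F)$ is in $\Omega$ and is the image of $(J,\bar p,g^0[\bar p])$ under $h$. So Proposition~\ref{prop-fhl} decides whether a given $\F$ is in $\mathrm{Opt}_t(\B)$. By test (c) there is a complete $J_t$-family $\bar q$, and only the members of the $\Gamma_{J_t}$-orbit of $g^0[\bar q]$ have to be tried.

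Finally, let $\Gamma_{[m]}$ act on the disjoint union of this orbit and the orbits of the structures $\F_{J_s}$ with $s<t$. Two options $\F,\F'$ lie in one $\Lambda_t$-orbit iff some element maps $(\F_{J_1},\dots,\F_{J_{t-1}},\F)$ to $(\F_{J_1},\dots,\F_{J_{t-1}},\F')$. This is again decided by Proposition~\ref{prop-fhl}. \qed
\end{proof}

\begin{lemma}\label{lem-correct}
If $\A$ is locally ordered, then $D(\A^+)$ is a structure isomorphic to $\A$.
\end{lemma}
\begin{proof}
An accepting run of the automaton goes through $C_1,\dots,C_m$ in turn, and through each class in the order of one chart. So $W(\A^+)$ consists of the shape of $\A$, and
\[
Q_k=\{(p,\nu_p^{-1}(k))\mid p\text{ is a chart of }C_{i(k)}\}.
\]
Each $p$ occurs in at most one member of $Q_k$, so no atom is both asserted and denied. A $J$-family $\bar p$ is complete iff each $p_i$ is a chart of $C_i$; for necessity consider the atoms $k\preceq k$. Its view is then the image of $\A[C_J]$ under $\bigcup_{i\in J}\nu_{p_i}$. The charts of $C_i$ lie inside $C_i$, so $\A[C_i]$ is locally ordered with one class. Hence the decoder reaches Step~3, and $\F_{\{i\}}\cong\A[C_i]$.

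Let $X_t$ be the set of bijections $f\colon A\to[n]$ such that $f(\A[C_J])=\F_J$ whenever $J$ is a singleton or one of $J_1,\dots,J_{t-1}$. Then $X_1\neq\emptyset$. Suppose that the decoder reaches stage $t\leq T$ and that $X_t\neq\emptyset$. We claim that
\begin{equation}\label{eq-opt}
\mathrm{Opt}_t(\A^+)=\{f(\A[C_{J_t}])\mid f\in X_t\}.
\end{equation}
Given $f\in X_t$, the maps $g_{i,p}=f\nu_p^{-1}$ form an alignment that yields $f(\A[C_J])$ at every $J\in\mathcal J$. This proves one inclusion. Conversely, let an alignment $g$ show that $\F\in\mathrm{Opt}_t(\A^+)$. Choose one chart $q_i$ of each class, and put $f=\bigcup_i g_{i,q_i}\nu_{q_i}$. Then $f(\A[C_J])=g[(q_i)_{i\in J}]$ for all $J\in\mathcal J$. So $f\in X_t$ and $f(\A[C_{J_t}])=\F$, which proves the claim.

For any $f\in X_t$ we have $X_t=\Lambda_tf$. By (\ref{eq-opt}), the options form exactly one $\Lambda_t$-orbit. Thus $\F_{J_t}$ is chosen, and $X_{t+1}\neq\emptyset$. By induction the decoder reaches Step~4 and $X_{T+1}\neq\emptyset$. A tuple of length at most $r$ meets at most $r$ classes, so every $f\in X_{T+1}$ is an isomorphism from $\A$ to $D(\A^+)$. \qed
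\end{proof}

\begin{lemma}\label{lem-mono}
Let $\varphi\colon\B\to\B'$ be a homomorphism of $\tau^+$-structures. If $D(\B)\neq\bot$ and $D(\B')\neq\top$, then $D(\B)$ and $D(\B')$ are the same $\tau$-structure.
\end{lemma}
\begin{proof}
We follow the two computations together. We show that neither stops before Step~4, and that both choose the same structures $\F_J$.

The map $\varphi$ sends runs of the automaton to runs, so $W(\B)\subseteq W(\B')$. By the hypotheses, the first language is nonempty and the second has at most one word. Hence both computations pass Step~1 with the same word. Moreover, $\varphi$ maps each set $Q_k$ of $\B$ into the set $Q_k$ of $\B'$.

It follows that every atom asserted or denied by a family $\bar p$ in $\B$ is asserted or denied, respectively, by $\varphi(\bar p)$ in $\B'$. Since $\B'$ passes test (a), so does $\B$. We also obtain:
\begin{equation}\label{eq-view}
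\text{if $\bar p$ is complete in $\B$, then $\varphi(\bar p)$ is complete in $\B'$ and has the same view.}
\end{equation}
By (\ref{eq-view}), $\B$ passes test (b) because $\B'$ does, and $\B'$ passes test (c) because $\B$ does. Also, the canonical copies $\F_{\{i\}}$ are the same in both computations.

Suppose that both computations reach stage $t$ of Step~3 with the same earlier choices. Then they have the same group $\Lambda_t$. Let $g'$ be an alignment for $\B'$. By (\ref{eq-view}), the maps $g_{i,p}=g'_{i,\varphi(p)}$ form an alignment for $\B$, and $g[\bar p]=g'[\varphi(\bar p)]$ for every complete family $\bar p$ of $\B$. So $g$ yields whatever $g'$ yields, and
\[
\mathrm{Opt}_t(\B')\subseteq\mathrm{Opt}_t(\B).
\]
Both sides are unions of $\Lambda_t$-orbits. The left side is nonempty since $D(\B')\neq\top$. The right side has at most one orbit since $D(\B)\neq\bot$. So they are the same single orbit, and both computations choose the same $\F_{J_t}$. By induction they return the same structure. \qed
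\end{proof}

\begin{theorem}\label{thm-hom}
For every problem $\K$ of vocabulary $\tau$ in $\PT$ there is a problem $\K'$ in $\PT[\mathrm H]$ whose complement is a CSP and which satisfies
\[
\A\in\K\quad\text{iff}\quad\A^+\in\K'
\]
for all locally ordered $\A$.
\end{theorem}
\begin{proof}
Put $\B$ in $\K'$ iff it has a connected component $\mathbf C$ with $D(\mathbf C)=\top$ or $D(\mathbf C)\in\K$. By Lemma~\ref{lem-time}, this is decidable in polynomial time. The structure $\A^+$ is connected because $\preceq$ is total, so Lemma~\ref{lem-correct} gives the equivalence.

Let $\mathbf C$ show that $\B\in\K'$, and take a homomorphism from $\B$ to $\B'$. It maps $\mathbf C$ into a component $\mathbf C'$ of $\B'$. Either $D(\mathbf C')=\top$, or Lemma~\ref{lem-mono} gives $D(\mathbf C')=D(\mathbf C)\in\K$. In both cases $\B'\in\K'$. So $\K'$ is closed under homomorphisms, and in particular under isomorphisms.

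The complement of $\K'$ is closed under disjoint unions. It contains every structure whose relations are all empty, since $D$ returns $\bot$ on such structures. Let $\mathbf T$ be the disjoint union of all finite structures outside $\K'$, one of each isomorphism type. A finite structure that maps to $\mathbf T$ maps to a finite part of this union, and so lies outside $\K'$. The converse is clear. Thus the complement of $\K'$ is the CSP of $\mathbf T$. \qed
\end{proof}

\subsection{Nondefinability results}

We begin with the consequences for arbitrary logics.

\begin{theorem}\label{thm-general}
Let $\mathcal L$ be a logic.
\begin{description}
\item[(i)] If $\mathcal L$ is closed under padding and defines all substructure-closed problems in $\PT$, or all problems in $\PT[\mathrm E]$, then it defines all problems in $\PT$.
\item[(ii)] If $\mathcal L$ is closed under expansions and defines all problems in $\PT[\mathrm H]$, then it defines all problems in $\PT$ on every locally orderable class.
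\end{description}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm-sub}, each problem in PTIME is the preimage under a padding of a substructure-closed problem in PTIME. Applying this to its complement shows that it is also the preimage of a problem in $\PT[\mathrm E]$. This proves (i).

For (ii), first apply the expansion that makes the class locally ordered, and regard the given problem as one that ignores the new relations. Then apply Theorem~\ref{thm-hom}, and use closure under expansions twice. \qed
\end{proof}

\begin{remark}
Padding cannot be replaced by expansions in Theorem~\ref{thm-sub}. On sufficiently large sets with no relations, each LFP formula is equivalent to a fixed quantifier-free formula. The expanded sets then form a chain under embeddings, and no substructure-closed problem separates those of even size from those of odd size. See~\cite{hl} for a general form of this argument.
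\end{remark}

\begin{theorem}\label{thm-cwr}
$\CWR$ fails to define
\begin{description}
\item[(i)] some problem in $\mathrm{LOGSPACE}$ that is closed under weak substructures, and
\item[(ii)] some class of graphs of degree at most four that is in $\PT$ and is closed under topological minors.
\end{description}
\end{theorem}
\begin{proof}
For (i), apply Theorem~\ref{thm-sub} to the problem of Proposition~\ref{prop-shesh}(i). For (ii), apply Theorem~\ref{thm-top} to the class of cubic graphs that consist of two isomorphic components, which is in PTIME by Luks' theorem~\cite{luks}. If either resulting problem were definable, then so would be its preimage under the padding, by Lemma~\ref{lem-closure}. This contradicts Proposition~\ref{prop-shesh}(i) or (ii). \qed
\end{proof}

Known results show that in (ii) the degree cannot be lowered, and that topological minors cannot be replaced by minors.

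\begin{proposition}
$\mathrm{FPC}$ defines every minor-closed class of graphs, and every class of subcubic graphs that is closed under topological minors.
\end{proposition}
\begin{proof}
Minor-closed classes are in PTIME~\cite{rs13,rs20}, and every class of graphs in PTIME that excludes a minor is definable in FPC~\cite{grohe}. This gives the first statement. For the second, let $\mathcal X$ be the set of subcubic graphs outside the class. A subcubic graph is a minor of a graph iff it is a topological minor of it. So the class consists of the subcubic members of the minor-closed class of graphs with no minor in $\mathcal X$. \qed
\end{proof}

\begin{theorem}\label{thm-csp}
There is a problem in $\PT[\mathrm H]$, the complement of a CSP, that is definable neither in $\CW$ nor in $\LA$.
\end{theorem}
\begin{proof}
By Examples~\ref{ex-colour} and~\ref{ex-cfi}, the classes in Propositions~\ref{prop-shesh}(iii) and~\ref{prop-dgl} are locally orderable. Apply Theorem~\ref{thm-hom} to the two problems, after the respective expansions. This gives problems $\K_1'$ and $\K_2'$ in $\PT[\mathrm H]$. By Lemma~\ref{lem-closure}, $\K_1'$ is not definable in $\CW$ and $\K_2'$ is not definable in $\LA$.

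Make their vocabularies disjoint. Let $\K'$ consist of the structures of the joint vocabulary whose first reduct is in $\K_1'$ or whose second reduct is in $\K_2'$. Then $\K'\in\PT[\mathrm H]$. Its complement is closed under disjoint unions, and so is a CSP as in the proof of Theorem~\ref{thm-hom}. Neither $\K_j'$ contains a structure whose relations are all empty. Hence each $\K_j'$ is the preimage of $\K'$ under an expansion by empty relations, and Lemma~\ref{lem-closure} shows that neither logic defines $\K'$. \qed
\end{proof}

Write $\mathcal L[\mathrm E]$ and $\mathcal L[\mathrm H]$ for the problems definable in $\mathcal L$ that are closed under extensions and homomorphisms, respectively. Theorems~\ref{thm-cwr} and~\ref{thm-csp} strengthen the inclusion $\mathrm{LFP[E]}\subsetneq\PT[\mathrm E]$ of~\cite{feng} as follows.

\begin{corollary}
$(\CWR)[\mathrm E]\subsetneq\PT[\mathrm E]$ and $(\CW)[\mathrm H]\subsetneq\PT[\mathrm H]$.
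\end{corollary}

\section{Conclusion}\label{sec-concl}

For logics closed under padding, defining the substructure-closed problems in PTIME is as hard as defining all of PTIME. Feng's theorem therefore extends to every such logic that is separated from PTIME, now or later. A separation on subcubic graphs gives a class closed under topological minors. For logics closed under expansions, a separation on locally orderable structures gives a problem closed under homomorphisms.

Two questions remain. First, Theorem~\ref{thm-csp} treats witnessed choice and linear algebra in separate logics, and we have not proved it for $\CWR$. By Theorem~\ref{thm-hom}, a lower bound for that logic on any locally orderable class would suffice.

Second, we do not know whether every problem in PTIME reduces to one in $\PT[\mathrm H]$ by an FPC interpretation. Our method meets an obstacle here. Suppose that Lemmas~\ref{lem-time}--\ref{lem-mono} held for some decoder $D$ and some FPC interpretation $G\mapsto G^+$ on all graphs. The product $G^+\times H^+$ maps homomorphically to both factors, and $G^+$ maps to the product when $G\cong H$. So $G\cong H$ would hold iff $D(G^+\times H^+)\neq\bot$, and graph isomorphism would be in PTIME.

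\begin{thebibliography}{99}
\bibitem{acy} Afrati, F., Cosmadakis, S.S., Yannakakis, M.: On Datalog vs. polynomial time. J. Comput. Syst. Sci. \textbf{51}, 177--196 (1995)
\bibitem{abd} Atserias, A., Bulatov, A., Dawar, A.: Affine systems of equations and counting infinitary logic. Theor. Comput. Sci. \textbf{410}, 1666--1683 (2009)
\bibitem{babai} Babai, L.: Monte-Carlo algorithms in graph isomorphism testing. Tech. Rep. 79-10, Universit\'e de Montr\'eal (1979)
\bibitem{bl} Babai, L., Luks, E.M.: Canonical labeling of graphs. In: STOC 1983, pp. 171--183
\bibitem{berkowitz} Berkowitz, S.J.: On some relationships between monotone and non-monotone circuit complexity. Tech. Rep., University of Toronto (1982)
\bibitem{bgs} Blass, A., Gurevich, Y., Shelah, S.: Choiceless polynomial time. Ann. Pure Appl. Logic \textbf{100}, 141--187 (1999)
\bibitem{bg} Bodirsky, M., Grohe, M.: Non-dichotomies in constraint satisfaction complexity. In: ICALP 2008, pp. 184--196
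\bibitem{courcelle} Courcelle, B.: The monadic second-order logic of graphs I: Recognizable sets of finite graphs. Inf. Comput. \textbf{85}, 12--75 (1990)
\bibitem{dgl} Dawar, A., Gr\"adel, E., Lichter, M.: Limitations of the invertible-map equivalences. arXiv:2109.07218 (2021)
\bibitem{dk} Dawar, A., Kreutzer, S.: On Datalog vs. LFP. In: ICALP 2008, pp. 160--171
\bibitem{dlw} Dawar, A., Lindell, S., Weinstein, S.: Infinitary logic and inductive definability over finite structures. Inf. Comput. \textbf{119}, 160--175 (1995)
\bibitem{fv} Feder, T., Vardi, M.Y.: The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. SIAM J. Comput. \textbf{28}, 57--104 (1998)
\bibitem{feng} Feng, S.: The expressive power of revised Datalog on problems with closure properties. arXiv:1403.6611 (2014)
\bibitem{fhl} Furst, M., Hopcroft, J., Luks, E.M.: Polynomial-time algorithms for permutation groups. In: FOCS 1980, pp. 36--41
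\bibitem{grohe} Grohe, M.: Descriptive Complexity, Canonisation, and Definable Graph Structure Theory. Cambridge University Press (2017)
\bibitem{gurevich} Gurevich, Y.: Logic and the challenge of computer science. In: Trends in Theoretical Computer Science, pp. 1--57. Computer Science Press (1988)
\bibitem{hl} Haigora, J., Luosto, K.: On logics extended with embedding-closed quantifiers. arXiv:1401.6682 (2014)
\bibitem{immerman} Immerman, N.: Relational queries computable in polynomial time. Inf. Control \textbf{68}, 86--104 (1986)
\bibitem{lichter} Lichter, M.: Separating rank logic from polynomial time. In: LICS 2021, pp. 1--13
\bibitem{ls} Lichter, M., Schweitzer, P.: Choiceless polynomial time with witnessed symmetric choice. In: LICS 2022
\bibitem{lt} Liu, C.-H., Thomas, R.: Robertson's conjecture I. Well-quasi-ordering bounded tree-width graphs by the topological minor relation. Preprint (2020)
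\bibitem{luks} Luks, E.M.: Isomorphism of graphs of bounded valence can be tested in polynomial time. J. Comput. Syst. Sci. \textbf{25}, 42--65 (1982)
\bibitem{openai} OpenAI: Choiceless polynomial time with counting does not capture polynomial time. Preprint, \texttt{github.com/openai/math} (September 2026)
\bibitem{rs13} Robertson, N., Seymour, P.D.: Graph minors XIII. The disjoint paths problem. J. Comb. Theory B \textbf{63}, 65--110 (1995)
\bibitem{rs20} Robertson, N., Seymour, P.D.: Graph minors XX. Wagner's conjecture. J. Comb. Theory B \textbf{92}, 325--357 (2004)
\bibitem{rt} Rudolph, S., Thomazo, M.: Expressivity of Datalog variants -- completing the picture. In: IJCAI 2016
\bibitem{sheshadri} Sheshadri, K.: A Lean-verified proof that CPT+WSC+Rank is a proper subset of PTIME. arXiv:2612.21673 (2026)
\bibitem{vardi} Vardi, M.Y.: The complexity of relational query languages. In: STOC 1982, pp. 137--146
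\end{thebibliography}
\end{document}
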